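# How Steep Is a Random Deep Network? Biases, Width, and a Dual View on the Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lipschitz constant of a randomly initialized ReLU network with biases. For input dimension $d\ge2$, large depth $L$ and width $N\gtrsim dL\ln L$, it has order $\sqrt{d\ln L}$ under every symmetric distribution of the biases. This order was known only without biases and for $N\gtrsim dL^6\ln L$. With biases, the known bounds differed by a power of the depth. When $N\gtrsim dL^3$ and $d,L\to\infty$, we find the exact asymptotic value $\sqrt{2d\ln L}$. When the width is only proportional to $d$, we rule out exponential growth in the depth. The lower bound builds on the duality between networks and compositional kernels.

## 1 Introduction

The Lipschitz constant of a network measures its worst-case sensitivity to the input. Its size at initialization enters the analysis of adversarial examples and of training near the initial weights. At one fixed input the question is easy, since the gradient has norm about $\sqrt d$. The Lipschitz constant, however, is attained at an input chosen after the weights are seen. Bounding it by the product of the layers' norms loses a constant factor per layer.

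Dirksen, Finke, Geuchen, Stöger and Voigtlaender [7] found the right order for very wide networks without biases. For networks with biases they obtained
$$\sqrt{d\ln(eL)}\ \lesssim\ \mathrm{Lip}_2\ \lesssim\ \sqrt d\,\big(\sqrt L+\sqrt{\ln N}\big).$$
This leaves open whether biases make a random network polynomially steeper. We show that they do not.

One of our tools is the duality of Daniely, Frostig and Singer [6]. They compare a random network, one layer at a time, with the iterates of a scalar function called the dual activation. For the ReLU this function is non-expansive, so the errors of different layers add rather than multiply. We observe that the dual remains non-expansive on a logarithmic scale. The network therefore matches its kernel in *relative* error, even after the kernel has almost collapsed to a constant, and this gives our lower bound. For the matching upper bound, we track the network's derivatives, whose errors likewise add across layers. A sign symmetry lets us treat all inputs at once.

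The main consequences are as follows.

- Symmetric biases do not affect the order of the Lipschitz constant. They need no density and no moments, and their scale may vary arbitrarily between neurons.
- A width nearly linear in the depth suffices, in place of its sixth power.
- For wide networks, the leading constant is $\sqrt2$, and we obtain it for every $\ell^p$ norm on the inputs.
- At width $N=d$, the Lipschitz constant is at most $\sqrt d\,e^{O(\sqrt{L\ln L})}$. In this regime we prove only an upper bound.

## 2 Related work

**Lipschitz constants at initialization.** For $N\gtrsim d$, Geuchen et al. [8] proved
$$\sqrt d\lesssim \mathrm{Lip}_2\lesssim C^L\sqrt{Ld\ln(N/d)}.$$
To our knowledge, this was the best bound at proportional width. Without biases, Buchanan, Gilboa and Wright [3] obtained $O(\sqrt{d\ln N})$ for $N\gtrsim d^4L$, up to logarithms. Dirksen et al. [7] proved matching bounds without biases, for all $\ell^p$ norms, when $N\gtrsim dL^6\ln(eL)$. Their upper bound displayed above concerns wide networks whose biases have a fixed symmetric sub-exponential law with bounded density.

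We borrow three devices from [7]: chaining over the output layer after controlling activation changes, lower bounds through finite differences, and the removal of biases by rescaling the input.

**Kernels of deep networks.** The ReLU kernel was computed in [4], and its relation to deep networks of finite width was established in [6]. Its rate of collapse is known [11], and was recently used to study recovery of inputs [13]. The use of martingales to track angles through the layers is due to [3]. Lemma 8 below is a relative-error estimate of that kind.

**Sign symmetry.** At a single input, the activations of a random ReLU network may be replaced by independent coin flips [9, 1]. Lemma 4 extends this to all inputs at once, using the sign-counting argument of Wendel [17] and Cover [5]. As a special case it bounds the expected number of activation patterns, in the spirit of Hanin and Rolnick [10].

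## 3 Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[z]_+=\max(z,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $O(\cdot)$ hide such constants.

**Random networks.** A network of depth $L$ and width $N$ computes
$$h_0(x)=x\in\mathbb R^d,\qquad h_\ell(x)=[W_\ell h_{\ell-1}(x)+b_\ell]_+\in\mathbb R^N,\qquad f(x)=\langle a,h_L(x)\rangle .$$
The entries of $W_1,\dots,W_L$ are $\mathcal N(0,2/N)$ and those of $a$ are $\mathcal N(0,1)$, all independent. This is the variant of He initialization [12] used in [7]. An output bias would play no role.

**Biases.** Throughout, the biases are *symmetric*: they are independent of the weights, and their joint law is unchanged when any one of them is negated. Zero biases are included. We condition on the absolute values, so that the biases become independent. Set $d_*=d-1$ if all biases are zero, and $d_*=d$ otherwise.

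**Lipschitz constants.** For $1\le p\le\infty$, let
$$\mathrm{Lip}_p(f)=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_p},\qquad m_p=d^{[1/2-1/p]_+}.$$
For a unit vector $\nu$, let $\mathrm{Lip}^\nu(f)$ be the supremum defining $\mathrm{Lip}_2(f)$, restricted to pairs with $x-x'$ parallel to $\nu$. Take $\nu=e_1$ for $p\le2$ and $\nu=(1,\dots,1)/\sqrt d$ for $p>2$. Then
$$m_p\,\mathrm{Lip}^\nu(f)\le \mathrm{Lip}_p(f)\le m_p\,\mathrm{Lip}_2(f).\tag{1}$$

## 4 Two companions of a ReLU network

### 4.1 From networks to dual kernels

The dual of the normalized ReLU is $\hat\sigma(\rho)=2\,\mathbb E[X]_+[Y]_+$, where $X,Y$ are standard Gaussians with correlation $\rho$. By [4, 6],
$$\hat\sigma(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad \hat\sigma'(\cos\theta)=1-\frac\theta\pi .$$
The compositional kernel of $L$ layers is the $L$-fold iterate of $\hat\sigma$. We measure its distance from $1$ through
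$$F(y)=1-\hat\sigma(1-y),\qquad 0\le y\le2 .$$
The function $F$ is increasing and concave, with $F(0)=0$, $F'(0)=1$ and $F(2)=1$. Hence
$$y/2\le F(y)\le y,\qquad 0\le \frac{d}{ds}\ln F(e^s)\le1 .\tag{2}$$

Let $\gamma=\sqrt2/(3\pi)$. Taylor expansion gives $F(y)^{-1/2}-y^{-1/2}=\gamma+O(\sqrt y)$. This difference is continuous and positive on $(0,2]$, so it is bounded below by a positive constant. The iterates therefore satisfy $F^\ell(y)\lesssim\ell^{-2}$. Summing the expansion, we get, uniformly in $y\in(0,2]$,
$$F^L(y)^{-1/2}=y^{-1/2}+\gamma L+O(\ln(eL)).\tag{3}$$

Formula (3) suggests the answer. Angles much smaller than $1/L$ are preserved, while all much larger angles end at nearly the same value. The sphere should thus contain about $L^{d-1}$ places with nearly independent Gaussian slopes, the largest of which is about $\sqrt{2(d-1)\ln L}$.

### 4.2 From networks to masked networks

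To break ties, give each neuron an independent uniform sign $\zeta$. A neuron with pre-activation $z$ has *state* $1$ if $z>0$, or if $z=0$ and $\zeta=1$. Otherwise its state is $0$. Negating both $z$ and $\zeta$ always reverses the state.

**Definition.** A *mask* is a sequence $P=(D_1,\dots,D_L)$ of diagonal $N\times N$ matrices with entries in $\{0,1\}$. Its *masked network* is the affine map given by
$$h^P_0(x)=x,\qquad z^P_\ell=W_\ell h^P_{\ell-1}+b_\ell,\qquad h^P_\ell=D_\ell z^P_\ell,\qquad f^P=\langle a,h_L^P\rangle .$$
The *pattern* $P(x)$ of an input is the mask formed by the states of the ReLU network at $x$. We write $J_\ell(x)$ for the linear part of $h_\ell^{P(x)}$.

By induction on the layers, $P(x)=P$ exactly when the states of the $NL$ affine functions $z^P_{\ell,i}$ at $x$ agree with $P$. The inputs with a given pattern thus form a convex set, on which $f=f^P$. Cutting a segment into such pieces shows that
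$$\mathrm{Lip}_2(f)\le\max_{x\ne0}\|J_L(x)^\top a\|.\tag{4}$$
Likewise, $h_\ell$ is Lipschitz with constant $\max_x\|J_\ell(x)\|$.

## 5 Main results

Each statement holds simultaneously for all $p\in[1,\infty]$. The first places no condition on the width.

**Theorem 1.** For all $d,N,L\ge1$, with probability at least $1-(eL)^{-d}$,
$$\mathrm{Lip}_p(f)\le C\,m_p\sqrt{d\ln(eL)}\;\exp\left(C\sqrt{\frac{dL\ln(eL)}{N}}\right).$$

Together with the lower bound of [7], this already closes the gap for networks with biases. The next theorem extends the matching lower bound to much narrower networks.

**Theorem 2.** Let $d\ge2$, $L\ge C$ and $N\ge CdL\ln L$. With probability at least $1-5L^{-cd}$,
$$c\,m_p\sqrt{d\ln L}\le\mathrm{Lip}_p(f)\le C\,m_p\sqrt{d\ln L}.$$

At a somewhat larger width we identify the constant.

**Theorem 3.** For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds. Let $d\ge2$, $L\ge C_\epsilon$ and $N\ge CdL^3$. With probability at least $1-10L^{-c\epsilon^2d}$,
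$$(1-\epsilon)\sqrt{2(d-1)\ln L}\ \le\ \frac{\mathrm{Lip}_p(f)}{m_p}\ \le\ (1+\epsilon)\sqrt{2d_*\ln L}.$$

Without biases the two sides match in every dimension $d\ge2$. With biases they match as $d\to\infty$.

## 6 Mathematical background

The following facts are standard; see [2, 16].

**Gaussian matrices.** Let $G$ be an $m\times k$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, every unit vector $u$ satisfies $\big|\|Gu\|-\sqrt m\big|\le\sqrt k+s$.

**Gaussian processes.** A $K$-Lipschitz function of $a$ exceeds its mean by $Ks$ with probability at most $e^{-s^2/2}$. In particular, for a fixed $N\times d$ matrix $M$,
$$\Pr\big(\|M^\top a\|>\|M\|(\sqrt d+\sqrt{2u})\big)\le e^{-u}.\tag{5}$$
If $t_1,\dots,t_n$ have pairwise distances at least $r\sqrt2$, the Sudakov–Fernique inequality gives $\mathbb E\max_i\langle a,t_i\rangle\ge(1-o(1))\,r\sqrt{2\ln n}$, where the $o(1)$ term depends only on $n$.

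**Averages.** Let $Y$ be an average of $N$ independent centered variables with sub-exponential norms $O(1)$. Then $\mathbb Ee^{sY}\le e^{Cs^2/N}$ for $|s|\le cN$, and $\Pr(|Y|\ge u)\le2e^{-cNu^2}$ for $0\le u\le1$.

**Uniform convergence.** Suppose a class of sets cuts out at most $T$ subsets from any $N$ points. Draw $N$ independent points, not necessarily with the same law. With probability at least $1-e^{-u}$, the number of points in each set is within $C\sqrt{N(\ln(2T)+u)}$ of its expectation.

**Counting.** Sauer's lemma states that a subset of $\{0,1\}^m$ shattering no $k+1$ coordinates has size at most
$$R_k(m):=\sum_{j\le k}\binom mj\le(e+em/k)^k.$$
For $r\le1$, the sphere $\mathbb S^{d-1}$ has an $r$-net of size at most $2d(3/r)^{d-1}$ [15].

## 7 Proofs

### 7.1 From one mask to all inputs

Let $\mathbf w$ collect the weights, biases and tie-breaking signs. Given diagonal sign matrices $S=(S_1,\dots,S_L)$, and with $S_0=I$, define $S\mathbf w$ by
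$$W_\ell\mapsto S_\ell W_\ell S_{\ell-1},\qquad b_\ell\mapsto S_\ell b_\ell,\qquad\zeta_\ell\mapsto S_\ell\zeta_\ell,\qquad a\mapsto S_La .$$
This preserves the law of $\mathbf w$. For each fixed mask $P$, it replaces $z_\ell^P$ by $S_\ell z_\ell^P$ and leaves $f^P$ unchanged.

**Lemma 4 (Transfer).** Let $V$ be a fixed $k$-dimensional subspace of the input space, and let $\mathcal P=\{P(x):x\in V\}$. Suppose $\Phi\ge0$ satisfies $\Phi(P,S\mathbf w)=\Phi(P,\mathbf w)$ for all $P$ and $S$. If $Q$ is a uniformly random mask independent of $\mathbf w$, then
$$\mathbb E\sum_{P\in\mathcal P}\Phi(P,\mathbf w)\le R_k(NL)\;\mathbb E\,\Phi(Q,\mathbf w).$$
In particular, $\mathbb E|\mathcal P|\le R_k(NL)$.

*Proof.* We first show that any $m$ affine functions on $V$, with any tie-breaking signs, produce at most $R_k(m)$ vectors of states. Any $k+1$ of them satisfy a relation $\sum_i\lambda_iz_i\equiv\beta$ with $\lambda\ne0$. Suppose that their states at $x$ equal $1$ exactly where $\lambda_i>0$, and that their states at $x'$ are the opposite ones. Then $\lambda_iz_i(x)\ge0\ge\lambda_iz_i(x')$ for all $i$. This forces $\beta=0$, and $z_i(x)=z_i(x')=0$ whenever $\lambda_i\ne0$. Such a function has the same state at both points, a contradiction. Sauer's lemma gives the bound.

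Now fix $P$ and $\mathbf w$. Under $S\mathbf w$, an input $x$ has pattern $P$ exactly when the states of the functions $z^P_{\ell,i}$ at $x$, computed under $\mathbf w$, differ from $P$ precisely at the neurons that $S$ negates. Each vector of states determines one such $S$. So $P$ belongs to $\mathcal P$ for at most $R_k(NL)$ of the $2^{NL}$ choices of $S$. Averaging over $S$,
$$\mathbb E\big[\Phi(P,\mathbf w)\mathbf 1[P\in\mathcal P]\big]\le 2^{-NL}R_k(NL)\,\mathbb E\,\Phi(P,\mathbf w).$$
Summing over $P$ completes the proof. ∎

**Proposition 5.** Let $\delta\in(0,1)$ and $\Lambda=d\ln(e+eNL/d)+\ln(2/\delta)$. With probability at least $1-\delta$,
$$\mathrm{Lip}_2(f)\le3\sqrt\Lambda\,\exp\big(3\sqrt{\Lambda L/N}\big).$$

*Proof.* For a uniform mask $Q$ we have $\nabla f^Q=W_1^\top D_1W_2^\top\cdots D_La$. Exposing the factors from right to left and using rotation invariance, we see that $\|\nabla f^Q\|^2$ has the law of
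$$\chi_d^2\cdot X_1\cdots X_L .\tag{6}$$
Here the factors are independent, and each $X_\ell$ is distributed as $X=\frac2N\chi^2_K$ with $K\sim\mathrm{Bin}(N,1/2)$.

For an integer $m\ge1$, the inequality $u\le e^{u-1}$ and Hoeffding's lemma give
$$\mathbb EX^m\le\mathbb E\Big(\frac{2K+4m}N\Big)^m\le e^{4m^2/N}\,\mathbb Ee^{m(2K/N-1)}\le e^{4.5m^2/N}.$$
Since $\mathbb EX=1$, Jensen's inequality extends this to $\mathbb EX^m\le e^{9m^2/N}$ for all real $m>0$. Markov's inequality then yields
$$\Pr(X_1\cdots X_L>e^s)\le e^{-s^2N/(36L)}.$$

Take $s=6\sqrt{\Lambda L/N}$. By (5) and $d\le\Lambda$, we also have $\Pr(\chi_d^2>9\Lambda)\le e^{-\Lambda}$. Thus $\|\nabla f^Q\|$ exceeds the claimed bound with probability at most $2e^{-\Lambda}$. Apply Lemma 4 to the indicator of this event, and use (4). ∎

### 7.2 Wide networks

Proposition 5 has a logarithm of the width because it counts similar patterns separately. We now group them. In this subsection,
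$$\omega=N/d\ge C_0L^3,\qquad \xi=C_1\sqrt{\ln\omega/\omega},\qquad\psi(u)=u\ln(e/u).$$
We choose $C_1$ large, and then $C_0$ so large that
$$L\xi\le\omega^{-1/7}\le\kappa_0:=\frac1{8\ln^2(eL)} .\tag{7}$$

**Lemma 6 (One layer).** Consider one layer $(W,b)$ and a fixed subspace $U$ of its inputs, of dimension at most $4d$. Let $D(h)$ be its matrix of states on input $h$. With probability at least $1-\omega^{-10d}$, the following hold for all $h,h',u\in U$.

(a) $\|D(h)Wu\|\le(1+\xi)\|u\|$ and $\|[Wh+b]_+\|\ge(1-\xi)\|h\|$.

(b) For every set $I$ of neurons, $\|(Wu)_I\|^2\lesssim(\psi(|I|/N)+\xi^2)\|u\|^2$.

(c) If $h\ne0$ and $r=\|h-h'\|/\|h\|\le1/2$, then $D(h)$ and $D(h')$ differ in at most $(Cr+\xi)N$ entries.

*Proof.* (a) Let $D$ be a uniform mask for this layer. Its rank $m$ lies in $N/2\pm\xi N/8$, except with probability $2e^{-c\xi^2N}$. Condition on $D$ and $b$. On $U$, the map $DW$ is a Gaussian matrix with $m$ rows. Its projection orthogonal to $Db$ is a Gaussian matrix with at least $m-1$ rows. Hence, except with probability $Ce^{-c\xi^2N}$,
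$$\|DWu\|\le(1+\xi)\|u\|\quad\text{and}\quad\|D(Wu+b)\|\ge(1-\xi)\|u\|\qquad\text{for all }u\in U.$$
This event is invariant under negating rows. Lemma 4 with one layer transfers it to all the masks $D(h)$, multiplying the failure probability by $R_{4d}(N)\le\omega^{4d}$. As $\xi^2N=C_1^2d\ln\omega$, the result is at most $\omega^{-11d}$.

(b) For $|I|=j\ge1$, use the Gaussian matrix bound with $s^2=4j\ln(eN/j)+24d\ln\omega$. Summed over all $I$, the failure probability is at most $2\omega^{-12d}$.

(c) After scaling, the two pre-activations of a neuron are $X+\beta$ and $(1+r_1)X+r_2Z+\beta$. Here $X,Z$ are independent standard Gaussians and $r_1^2+r_2^2=r^2$. The states differ only if $X$ lies between $-\beta$ and $-(\beta+r_2Z)/(1+r_1)$.

The interval between $-\beta$ and $-\beta/(1+r_1)$ has Gaussian measure $O(r)$ uniformly in $\beta$, because $|s|e^{-s^2/2}$ is bounded. The additional shift contributes $O(r)$ in expectation. So the expected number of differing states is $O(rN)$. By the count in the proof of Lemma 4, the pairs $(h,h')$ cut out at most $\omega^{8d}$ sets of neurons. Uniform convergence gives (c) with failure probability at most $\omega^{-11d}$. ∎

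**Proposition 7.** Let $N\ge C_0dL^3$ and $0\le t\le3d\ln(eL)$. With probability at least $1-6e^{-t}$,
$$\mathrm{Lip}_2(f)\le\sqrt{2d_*\ln L}+C\sqrt{d\ln\ln(16L)+t}.$$

*Proof.* **A good event.** Let $\mathcal P_\ell$ be the set of patterns of the first $\ell$ layers. Lemma 4 gives $\mathbb E|\mathcal P_L|\le\omega^{2d}$. So all these sets have size at most $\omega^{3d}$, except with probability $\omega^{-d}$.

Condition on the first $\ell-1$ layers, and suppose $|\mathcal P_{\ell-1}|\le\omega^{3d}$. For each pair $P,P'\in\mathcal P_{\ell-1}$, apply Lemma 6 to the span of the ranges of $h^P_{\ell-1}$ and $h^{P'}_{\ell-1}$. This span has dimension at most $2d+2$. The size bounds and all these applications hold together with probability at least
$$1-\omega^{-d}-L\omega^{-4d}\ge1-2e^{-t}.$$
We work on this event. By (a) and (7), for all $x,x'$ and $\ell$,
$$\|J_\ell(x)\|\le1+2L\xi\le2,\qquad\|h_\ell(x)-h_\ell(x')\|\le2\|x-x'\|,\qquad\|h_\ell(x)\|\ge\|x\|/2.\tag{8}$$

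**Similar patterns have similar Jacobians.** Let $N\Delta(x,x')$ be the number of neurons in the whole network whose states at $x$ and $x'$ differ. By (c) and (8), for $x\neq0$ and $r\le1/8$,
$$\|x-x'\|\le r\|x\|\quad\Longrightarrow\quad\Delta(x,x')\lesssim L(r+\xi).\tag{9}$$

Fix a unit vector $v$, and put $u_\ell=J_\ell(x)v$ and $u'_\ell=J_\ell(x')v$. Let $I_\ell$ be the set of neurons of layer $\ell$ whose states differ. Outside $I_\ell$, the vector $u_\ell-u'_\ell$ agrees with $D_\ell W_\ell(u_{\ell-1}-u'_{\ell-1})$, where $D_\ell$ is taken from $P(x)$. Inside $I_\ell$, each of its entries is the corresponding entry of $W_\ell u_{\ell-1}$ or of $-W_\ell u'_{\ell-1}$. So (a) and (b) give
$$\|u_\ell-u'_\ell\|^2\le(1+\xi)^2\|u_{\ell-1}-u'_{\ell-1}\|^2+C\big(\psi(|I_\ell|/N)+\xi^2\big).$$
Iterating and using the concavity of $\psi$, we obtain
$$\|J_L(x)-J_L(x')\|^2\lesssim L\,\psi\big(\Delta(x,x')/L\big)+L\xi^2.\tag{10}$$

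**Covering the Jacobians.** Fix $\kappa\in[L\xi,1/8]$ and a deterministic $(\kappa/L)$-net of the sphere, of size at most $2d(3L/\kappa)^{d-1}$. For each direction $u$ of the net, the ray $\{su:s>0\}$ splits into $Z_u$ intervals with distinct patterns. Lemma 4 with $k=1$ gives $\mathbb EZ_u\le NL+1$, whatever the scales of the biases. Without biases, $Z_u=1$.

We claim that, almost surely on the good event, consecutive patterns on the ray differ in one neuron. Take two neurons, the second no earlier in the network than the first. Condition on everything except the incoming weights of the second. The first changes state at finitely many points of the ray, and these points are now fixed. At each of them, the pre-activation of the second is a nondegenerate Gaussian unless its input vector vanishes, which (8) excludes. So almost surely the second neuron does not change state there. This proves the claim.

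Divide the patterns on each ray into runs of $\lceil\kappa N\rceil$ consecutive ones, the last run possibly shorter. Choose one input from each run. The total number $M(\kappa)$ of chosen inputs satisfies
$$\mathbb EM(\kappa)\le2d\,(3L/\kappa)^{d_*}.$$
Any $x\ne0$ lies within $(\kappa/L)\|x\|$ of one of the rays. By (9), some chosen input $x'$ has $\Delta(x,x')\lesssim\kappa$. By (10), the chosen Jacobians form a net of $\{J_L(x):x\ne0\}$ in operator norm, of radius
$$\eta(\kappa)=C\sqrt{\kappa\ln(eL/\kappa)}.$$

**Chaining.** Let $\kappa_j=2^{-j}\kappa_0$, and let $j_*$ be the last index with $\kappa_j\ge L\xi$. By Markov's inequality, except with probability $2e^{-t}$,
$$\ln M(\kappa_j)\le d_*\ln(3L/\kappa_j)+\ln(2d)+t+j\qquad(0\le j\le j_*).$$
Use these nets as levels $0,\dots,j_*$. As level $j_*+1$, use all the Jacobians, of which there are at most $\omega^{3d}$. Link each matrix to a nearest one in the previous level.

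None of these choices depends on $a$. Apply (5) to the matrices of level $0$ and to the differences along the links. At level $j$, take $u$ to be $t+j$ plus the logarithm of the size of the level. The total failure probability is at most $2e^{-t}$.

Level $0$ contributes at most
$$(1+2L\xi)\Big(\sqrt d+\sqrt{2\ln M(\kappa_0)+2t}\Big)\le\sqrt{2d_*\ln L}+C\sqrt{d\ln\ln(16L)+t}.$$
Levels $1,\dots,j_*$ contribute at most
$$C\sqrt d\sum_{j\ge0}\sqrt{\kappa_j}\,\ln(eL/\kappa_j)\lesssim\sqrt d .$$
The last level contributes at most $C\eta(\kappa_{j_*})\sqrt{d\ln\omega}\lesssim\sqrt d$, since $\kappa_{j_*}\le2\omega^{-1/7}$. The proposition now follows from (4). ∎

### 7.3 Approximating the kernel in relative error

**Lemma 8.** Suppose the biases are zero. Fix nonzero inputs $x,x'$ and $\eta\in(0,1)$. Let $1-y_\ell$ be the cosine of the angle between $h_\ell(x)$ and $h_\ell(x')$, and assume $y_0>0$. Write $g(x)=\ln(\|h_L(x)\|/\|x\|)$. With probability at least $1-Ce^{-c\eta^2N/L}$, these quantities are well defined and
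$$\max_{\ell\le L}\Big|\ln\frac{y_\ell}{F^\ell(y_0)}\Big|\le\eta,\qquad|g(x)|,|g(x')|\le\eta,\qquad|g(x)-g(x')|\le\eta\sqrt{y_0}.$$

*Proof.* We may assume $N\ge CL/\eta^2$, since otherwise the statement is vacuous.

**One layer.** Condition on the first $\ell-1$ layers. By homogeneity, we may rescale the two inputs of layer $\ell$ to unit vectors $u,u'$. Put $q=[W_\ell u]_+$, $q'=[W_\ell u']_+$ and $r=F(y_{\ell-1})\in(0,1]$. Define $v_1,v_2$ by
$$q=\alpha v_1+\beta v_2,\qquad q'=\alpha v_1-\beta v_2,\qquad\alpha=\sqrt{1-r/2},\quad\beta=\sqrt{r/2}.$$
Let $I+E$ be the Gram matrix of $v_1,v_2$. The definition of the dual activation gives $\mathbb EE=0$.

The coordinates of $\sqrt Nv_1$ and $\sqrt Nv_2$ have sub-Gaussian norms $O(1)$. For $v_2$ this follows from $|q_i-q_i'|\le|(W_\ell(u-u'))_i|$ and $\|u-u'\|^2=2y_{\ell-1}\le4r$. Each entry of $E$ is therefore an average of the kind described in Section 6.

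Put $A=\alpha^2(1+E_{11})$, $B=\beta^2(1+E_{22})$ and $G=\alpha\beta E_{12}$. Then
$$\|q\|^2=A+B+2G,\qquad\|q'\|^2=A+B-2G,\qquad\langle q,q'\rangle=A-B.$$
With $T=\sqrt{(A+B)^2-4G^2}$, it follows that
$$\frac{y_\ell}r=\frac{(2-r)\det(I+E)}{T\,(T+A-B)}.$$
At $E=0$ the right side equals $1$, and its denominator equals $2-r\ge1$. So there is a constant $c_0$ such that, for $\|E\|\le c_0$ and uniformly in $r$,
$$\ln y_\ell=\ln F(y_{\ell-1})+\delta_\ell,\qquad\delta_\ell=\lambda_\ell(E)+O(\|E\|^2).\tag{11}$$
Here $\lambda_\ell$ is a linear functional of norm $O(1)$ determined by the earlier layers. The quantities $\ln\|q\|$, $\ln\|q'\|$ and $\beta^{-1}\ln(\|q\|/\|q'\|)$ have expansions of the same form as $\delta_\ell$.

**Summing over layers.** Write $E_\ell$ for the matrix $E$ of layer $\ell$. Stop the process if some $\|E_\ell\|$ exceeds $c_0$, which has probability at most $CLe^{-cN}$.

The linear terms in (11) are martingale differences. The moment generating function bound and Doob's inequality show that all their partial sums are at most $\eta$ in absolute value, except with probability $2e^{-c\eta^2N/L}$.

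For the quadratic terms, the tail bound for averages gives, conditionally on the past,
$$\mathbb E\exp\big(cN\|E_\ell\|^2\,\mathbf 1[\|E_\ell\|\le c_0]\big)\le2.$$
So they sum to $O(\eta)$ in absolute value, except with probability $2^Le^{-cN\eta}$. Altogether, except with probability $Ce^{-c\eta^2N/L}$, every sum of consecutive $\delta_\ell$ is $O(\eta)$.

Let $\rho_\ell=\ln(y_\ell/F^\ell(y_0))$. By (2) and (11), $\rho_\ell=\mu_\ell\rho_{\ell-1}+\delta_\ell$ for some $\mu_\ell\in[0,1]$. Thus $\rho_\ell$ is a combination of $\delta_1,\dots,\delta_\ell$ with nondecreasing coefficients in $[0,1]$. Summation by parts gives $|\rho_\ell|=O(\eta)$.

The same estimates, applied to $\ln\|q\|$ and $\ln\|q'\|$, give $g(x),g(x')=O(\eta)$. Finally, on the event just obtained, $\beta\le C\sqrt{y_0}$ in every layer. Truncate the predictable factor $\beta$ at this value and sum the expansions of $\ln(\|q\|/\|q'\|)$. This gives $g(x)-g(x')=O(\eta\sqrt{y_0})$ with the same probability bound. Rescaling $\eta$ by a constant completes the proof. ∎

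**Proposition 9.** Fix a unit vector $\nu$ and $\epsilon\in(0,1)$. Let $d\ge2$, $L\ge C_\epsilon$ and $N\ge C_\epsilon dL\ln L$. For arbitrary biases, with probability at least $1-2L^{-c\epsilon^2d}$,
$$\mathrm{Lip}^\nu(f)\ge(1-\epsilon)\sqrt{2(d-1)\ln L}.$$

*Proof.* As $s\to\infty$, the function $f(sx)/s$ converges to the same network with its biases removed. Passing to this limit cannot increase $\mathrm{Lip}^\nu$. So we assume that the biases are zero. Let $\tau$ be a small constant multiple of $\epsilon$, and take $L$ large in terms of $\tau$.

Let $Z$ be a maximal $(\ln L/L)$-separated subset of the band $\{z\in\mathbb S^{d-1}:|\langle z,\nu\rangle|\le\tau\}$. The band has normalized measure at least $c\tau$, and a cap of Euclidean radius $r\le1$ has measure at most $r^{d-1}$. Hence $\ln|Z|\ge(1-\tau)(d-1)\ln L$. The usual volume bound gives $|Z|\le(3L)^d$.

Put $s=\tau/L$ and $x_z^\pm=z\pm s\nu$. Apply Lemma 8 with $\eta=\tau^3$ to all pairs of these points. By the assumption on $N$, the total failure probability is at most $L^{-d}$. There are two kinds of pairs.

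- The points $x_z^+$ and $x_z^-$ have norms $1+O(\tau s)$, and $y_0=2s^2(1+O(\tau))$. By (3), $y_L=2s^2(1+O(\tau))$.
- Points coming from distinct $z,z'$ have $y_0^{-1/2}=O(L/\ln L)$. By (3), $y_L=(\gamma L)^{-2}(1+O(\tau^3))$.

Let $n_z^\pm=h_L(x_z^\pm)/\|h_L(x_z^\pm)\|$ and $v_z=(n_z^+-n_z^-)/(2s)$. The first estimate gives $\|v_z\|^2=1+O(\tau)$. For $z\ne z'$, the four terms of $\langle v_z,v_{z'}\rangle$ have equal leading parts, which cancel. This leaves
$$\langle v_z,v_{z'}\rangle=O\big(\tau^3/(Ls)^2\big)=O(\tau).$$

Lemma 8 also shows that the two norms $\|h_L(x_z^\pm)\|$ equal $1+O(\tau)$ and differ by $O(\tau s)$. Hence the vectors
$$t_z=\frac{h_L(x_z^+)-h_L(x_z^-)}{2s}$$
satisfy $\|t_z-v_z\|=O(\tau)$. They have norm at most $2$ and pairwise distances at least $(1-O(\tau))\sqrt2$.

Each $\langle a,t_z\rangle$ is a difference quotient of $f$ in direction $\nu$. Condition on the hidden layers. By Sudakov–Fernique, the maximum of these quotients has mean at least $(1-O(\tau))\sqrt{2(d-1)\ln L}$. It falls more than $\tau\sqrt{d\ln L}$ below its mean with probability at most $L^{-\tau^2d/8}$. ∎

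### 7.4 Proofs of Theorems 1, 2 and 3

By (1), it suffices to bound $\mathrm{Lip}_2$ from above, and $\mathrm{Lip}^\nu$ from below for two directions $\nu$.

For Theorem 1, suppose first that $N\le C_0dL^3$. Apply Proposition 5 with $\delta=(eL)^{-d}$, noting that $\Lambda\lesssim d\ln(eL)$. For larger $N$, apply Proposition 7 with $t=3d\ln(eL)$, noting that $6e^{-t}\le(eL)^{-d}$.

Theorem 2 follows from Theorem 1 and Proposition 9 with $\epsilon=1/2$.

In Theorem 3, the upper bound is Proposition 7 with $t=c\epsilon^2d\ln L$. The lower bound is Proposition 9, whose width condition holds once $L$ is large in terms of $\epsilon$. ∎

## 8 Discussion

**The role of biases.** Biases destroy homogeneity, so the network may behave differently at every distance from the origin. Yet along a fixed ray, each neuron changes state about once on average. The radial direction therefore costs no more than one additional angular direction, which accounts for the difference between $d$ and $d-1$ in Theorem 3.

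Some symmetry is necessary for the upper bounds. If the biases are positive and grow fast enough with the layer, then with high probability all neurons are active near the origin. Formula (6) with $K=N$ then gives a gradient of order $2^{L/2}\sqrt d$ when $N\gg L$.

**The role of width.** The errors of the layers add like a martingale, to a total of order $\sqrt{L/N}$ at one input. The freedom to choose the input multiplies this by $\sqrt{d\ln L}$, which explains the condition in Theorem 2. Below that scale, other effects appear. For example, at $N=d$ the Jacobian of the hidden representation at a single input already has a norm that grows with the depth [14].

**Future work.** We have not determined the Lipschitz constant for $N\ll dL\ln L$. In particular, at $N=d$ we do not know whether the factor $e^{O(\sqrt{L\ln L})}$ can be replaced by a power of $L$. We also leave open whether the upper bound of Theorem 3 holds throughout the range $N\gg dL\ln L$, where the lower bound already does. Finally, Lemma 4 changes the sign of each neuron separately, so networks with shared weights will need another argument.
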